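\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\alg}{\textsc{Alg}}
\newcommand{\reg}{\textsc{Regret}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\rev}{\operatorname{rev}}
\newcommand{\var}[2]{\|#2\|_{#1\text{-var}}}
\newcommand{\LM}{\texttt{LagrangianMarket}}

\title{The Minimax Regret of Budget Pacing for Every Class of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When rewards and costs are adversarial, no learner can compete with every budget-feasible strategy. Recent work therefore competes with experts that overspend a given plan by at most $D$ on any interval. Tight bounds for this benchmark are known in the worst case over finite classes of a given size. The standard benchmark classes, beginning with the fixed distributions over actions, are infinite.

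We determine the minimax regret of every class $F$ up to logarithmic factors. It is the minimax regret of $F$ without a budget plus $D\sqrt{d_F(T/D)}$, where $d_F$ is a combinatorial parameter that we call the pacing dimension. The formula holds for online allocation, for full information, and for bandit feedback with a fixed number of actions. The upper bound is a reduction to unconstrained online learning. It allows several resources and does not need to know $D$. For the best fixed distribution over $K$ actions with full information, the budget costs $\tilde\Theta(\min\{D\sqrt K,\,D^{2/3}T^{1/3}\})$. Against an oblivious adversary, our allocation bounds also hold for indivisible decisions, with no $\sqrt T$ term.
\end{abstract}

\noindent\textbf{Keywords:} Bandits with Knapsacks, Online Resource Allocation, Sequential Complexity

\section{Introduction}

A bidder in repeated auctions has to find out which actions are good and also when to spend. The Bandits with Knapsacks (BwK) model of \citet{BKS18} captures both tasks. Each action yields a reward and consumes resources, and play ends when a resource runs out. With stochastic inputs, one can compete with the best fixed distribution over actions. With adversarial inputs this is impossible because of the ``spend or save'' dilemma \citep{ISSS22}. One strategy spends early, another spends late, and the learner must side with one of them before learning which is right.

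\citet{BLMSX25} showed that the dilemma goes away when the benchmark spends at a roughly even pace. They obtain regret $\tO(\sqrt{KT\log|F|}+\sqrt E)$, over $T$ rounds with $K$ actions, against those strategies in a finite class $F$ whose spending is within Earth Mover's Distance (EMD) $E$ of a sub-pacing pattern. They later bounded the largest cumulative deviation $D$ from a plan instead \citep{BLMSX26}. This gives regret $O((\sqrt T+D)\sqrt{\log|F|})$ with full information. It gives $O(D\sqrt{\log|F|})$ when the learner sees each round in advance and may act fractionally. Both bounds are optimal for the hardest class of a given size.

These results do not say what a budget costs for a \emph{given} class. They also leave out the classes one usually cares about, such as distributions over actions or Lipschitz policies. Discretization does not close the gap: an error of $\varepsilon$ per round shifts cumulative spending by $\varepsilon T$, which destroys pacing. Without budgets, the analogous question was settled by the Littlestone dimension and its real-valued relatives \citep{L88,BPS09,RST15}. We give the corresponding answer with budgets.

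\subsection{Benchmark and Results}

An expert maps contexts to distributions over actions. It is \emph{$D$-pacing} if on every interval of rounds it spends at most $D$ more than the plan allows. Roughly, the \emph{pacing dimension} $d_F(n)$ is the largest $d$ for which $F$ shatters a binary tree of depth $d$ with margin $d/n$ (Definition~\ref{def:dim}).

\smallskip
\noindent\textbf{Corollary~\ref{cor:main} (restated, informal).} For every class $F$, the minimax regret against the $D$-pacing experts in $F$ is
\[
\tilde\Theta\Big(\text{minimax regret of $F$ without a budget}\;+\;D\sqrt{d_F(T/D)}\Big).
\]
This holds in online allocation, where the first term is zero, with full information, and with bandit feedback for a fixed number of actions.
\smallskip

To see where the second term comes from, suppose that two experts differ by $\varepsilon$ on some context. In $D/\varepsilon$ rounds the adversary can make one of them spend $D$ more than the other, and so stage a spend or save dilemma. A tree of depth $d$ lets it do this $d$ times, provided $dD/\varepsilon\le T$. The value of the resource can move by $1/\sqrt d$ each time and stay bounded, so the learner loses $D\sqrt d$. The main work is to show that no adversary does better.

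The table evaluates the formula, up to logarithmic factors.

\begin{center}
\begin{tabular}{lll}
\toprule
Class $F$ & $d_F(n)$ & Cost of the budget\\
\midrule
Finite & at most $\log|F|$ & at most $D\sqrt{\log|F|}$\\
Binary, Littlestone dimension $k$ & $\min\{k,n\}$ & $\min\{D\sqrt k,\sqrt{DT}\}$\\
Fixed distributions over $K$ actions & $\min\{K,n^{2/3}\}$ & $\min\{D\sqrt K,D^{2/3}T^{1/3}\}$\\
Lipschitz policies on $[0,1]^k$ & $n^{k/(k+1)}$ & $D\,(T/D)^{k/(2k+2)}$\\
\bottomrule
\end{tabular}
\end{center}

The unconstrained regret does not determine this cost. A pair of experts, the Lipschitz policies on a line, and the distributions over $T$ actions all have full-information regret $\tilde\Theta(\sqrt T)$. The budget costs them $D$, $D^{3/4}T^{1/4}$ and $D^{2/3}T^{1/3}$ respectively.

\smallskip
\noindent\textbf{Theorem~\ref{thm:upper} (restated, informal).} The algorithm \LM{} turns any unconstrained learner for $F$ into a budget-feasible one. It adds only the pacing term above and a $\sqrt T$ term that is absent in allocation. The guarantee holds for all $D$ at once.
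\smallskip

The same algorithm recovers the EMD bound without knowing $E$, up to logarithmic factors. In allocation, Theorem~\ref{thm:round} makes its decisions indivisible at a logarithmic cost against oblivious adversaries. Independent sampling, as in \citet{BLMSX26}, costs $\sqrt T$.

\LM{} is a primal-dual algorithm with a new dual player. An expert can exploit a Lagrangian learner by borrowing the resource when its price is high and repaying when it is low. The usual defense is to move the price slowly. Ours is to simulate a population of traders and choose prices at which none of them earns much more than the learner. Some traders imitate the experts up to an error of $\varepsilon$ per round. Others profit whenever the price oscillates, at any time scale. The second kind lets us charge an error in cumulative spending by its \emph{$2$-variation} rather than its total variation. Discretization then costs $\sqrt{\varepsilon DT}$ instead of $\varepsilon T$, and the noise in bandit estimates costs $\sqrt{KT}$ however large the class is.

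\section{Related Work}

\subsection{Bandits with Knapsacks and Online Allocation}

\citet{MTY09} showed that no-regret learning can fail under adversarial long-term constraints. \citet{ISSS22} showed this for BwK and introduced the reduction to a primal and a dual learner that we follow. \citet{BLM23} analyze dual descent for online allocation. Restricted benchmarks that restore sublinear regret include feasibility on sliding windows \citep{LDPSM19} and adherence to a spending plan \citep{SCMGK25}.

The closest works are \citet{BLMSX25,BLMSX26}. Our lower bound runs their random-walk construction along a shattered tree. The idea of controlling the experts and the price with a single potential is from the second paper. That potential also selects the action, whereas ours selects only the price and so can be paired with any learner. For a finite class and known $D$, their full-information and fractional bounds are sharper than ours by logarithmic factors.

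\subsection{Sequential Complexities and Other Tools}

Our notion of shattering is that of the sequential fat-shattering dimension \citep{RST15}, with the margin also bounded from above. A similar two-sided notion appears in \citet{JPR25}. Lemma~\ref{lem:cover} adapts the covering argument of \citet{BPS09}.

Choosing a price by a fixed point so that given strategies cannot profit is in the spirit of defensive forecasting \citep{VTS05}. \citet{V11} used trading strategies to bound the variation of prices. Step~3 of Lemma~\ref{lem:price} is a discrete endpoint form of the inequality of \citet{Y36}. Step~2 is close to the Lipschitz property of reflection maps in $p$-variation \citep{FS15}. For bandit feedback we use implicit exploration \citep{N15} and an exploration bonus as in \citet{ACFS02}. We prove the forms of these tools that we need.

\section{Online Learning with Budgets}

\subsection{Problem Formulation and Assumptions}

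There are $T\ge2$ rounds, a set $A$ of $K$ actions, a set $\mathcal Z$ of contexts, and $m$ resources with budgets $B^1,\dots,B^m$. The learner is given a \emph{spending plan} $b^i_t\in[0,1]$ with $\sum_tb^i_t=B^i$. In round $t$ an adversary who sees the past picks a context $z_t$, rewards $r_t\in[0,1]^A$ and costs $c^i_t\in[0,1]^A$. The learner sees $z_t$ and acts in one of three models.
\begin{itemize}
\item \emph{Allocation.} She sees $r_t$ and all $c^i_t$, picks $x_t\in\Delta(A)$, earns $r_t(x_t)=\langle r_t,x_t\rangle$ and spends $c^i_t(x_t)$.
\item \emph{Full information.} She draws an action $a_t$, earns $r_t(a_t)$, spends $c^i_t(a_t)$, and then sees $r_t$ and all $c^i_t$.
\item \emph{Bandit.} She acts in the same way but sees only $r_t(a_t)$ and the $c^i_t(a_t)$.
\end{itemize}
She may also play a null action $\perp$ with no reward or cost, and she may never exceed a budget. We assume a known $\alpha\ge1$ such that
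\begin{equation}\label{eq:alpha}
r_t(a)\le\alpha\,(c^i_t(a)+b^i_t)\qquad\text{for all }t,a,i.
\end{equation}
This holds when the reward-to-cost ratios are at most $\alpha$. For the uniform plan it always holds with $\alpha=T/\min_iB^i$.

An \emph{expert} is a map $f:\mathcal Z\to\Delta(A)$, and $F$ is an arbitrary nonempty set of experts. We write $r_t(f)=\langle r_t,f(z_t)\rangle$, and likewise for costs. Time-indexed strategies are the case $z_t=t$.

\subsection{The Pacing Benchmark and Regret Definition}\label{sec:benchmark}

For a path $U_0,U_1,\dots$ write $\Delta U_t=U_t-U_{t-1}$. Its $p$-variation is the seminorm
\[
\textstyle\var{p}{U}=\max_{t_0<t_1<\cdots}\big(\sum_k|U_{t_k}-U_{t_{k-1}}|^p\big)^{1/p}.
\]
Fix a resource. A real sequence $(\bar c_t)$ is \emph{$D$-pacing} if $\sum_{t\in I}(\bar c_t-b_t)\le D$ for every interval $I$. A sequence is \emph{$(D,W)$-pacing} if it equals $(\bar c_t+\Delta M_t)$, where $(\bar c_t)$ is $D$-pacing and $\var2M\le W$. An expert has one of these properties if $(c^i_t(f))_t$ has it for every $i$.

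We write $\reg(f)$ for the total reward of $f$ minus that of the learner. The \emph{minimax regret} $\reg^*(F,T,D)$ is the infimum over learners of the supremum of $\EE[\reg(f)]$, taken over adversaries and over experts $f\in F$ that are $D$-pacing with probability one. In this definition we fix $m=\alpha=1$ and $b_t=1/2$. We write $\cR_T(F)$ for the same quantity without budgets or pacing, in the same feedback model.

The parameter $W$ lets us cover the EMD benchmark. Suppose that $c_t(f)=\bar c_t+\Delta M_t$ with $0\le\bar c_t\le b_t$, $M_0=0$ and $\sum_t|M_t|\le E$. The function $q(x)=x|x|$ satisfies
\[
\tfrac12(x-x')^2\le|q(x)-q(x')|\le|x-x'|\,(|x|+|x'|).
\]
Since $|\Delta M_t|\le1$, we get $\var2M^2\le2\sum_t|q(M_t)-q(M_{t-1})|\le4E$. So $f$ is $(0,2\sqrt E)$-pacing.

\subsection{The Pacing Dimension}

A \emph{query} is a pair $q=(z,c)\in\mathcal Z\times[0,1]^A$. An expert answers it with its expected cost $f(q)=\langle c,f(z)\rangle$.

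\begin{definition}\label{def:dim}
Consider a complete binary tree of depth $d$ whose internal nodes each carry a query, a center and a positive margin. A sign vector $\sigma\in\{\pm1\}^d$ selects a path, whose $j$th label $(q_j,s_j,\gamma_j)$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. The class $F$ \emph{shatters} the tree if for every $\sigma$ some $f_\sigma\in F$ satisfies
\[
\gamma_j\le\sigma_j\,(f_\sigma(q_j)-s_j)\le3\gamma_j\qquad\text{for }j=1,\dots,d.
\]
Let $\dim_\varepsilon(F)$ be the supremum of the depths of shattered trees with all margins at least $\varepsilon$, and let $\dim_\varepsilon(\emptyset)=-1$. The \emph{pacing dimension} is
\[
d_F(n)=\max\{d\in\mathbb Z_{\ge0}:\dim_{d/n}(F)\ge d\}.
\]
\end{definition}

Answers lie in $[0,1]$, so in a shattered tree the centers lie in $[0,1]$ and the margins are at most $1/2$. Hence $d_F(n)\le n/2$. Since $\dim_\varepsilon$ is nonincreasing in $\varepsilon$, the function $d_F$ is nondecreasing. For $d=d_F(n)$ we also have
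\begin{equation}\label{eq:dimfacts}
\dim_{(d+1)/n}(F)\le d\qquad\text{and}\qquad d_F(Kn)+1\le K(d+1).
\end{equation}
The first is the maximality of $d$. For the second, any $k\ge K(d+1)$ has $\dim_{k/(Kn)}(F)\le d<k$. We abbreviate
\[
\Gamma_L(D)=D\sqrt{d_F(L/D)+1}.
\]

A \emph{predictor} is a deterministic online rule that receives queries and outputs a number for each.

\begin{lemma}\label{lem:cover}
Let $L\ge T$, $\varepsilon\ge1/L$ and $\dim_\varepsilon(F)\le d$. There is a set of at most $(2L)^{2d}$ predictors such that, for all queries $q_1,\dots,q_T$ and every $f\in F$, one of them is within $3\varepsilon$ of $f(q_t)$ in every round.
\end{lemma}

\begin{proof}
Use the grid $0,2\varepsilon,4\varepsilon,\dots$, up to its first point that is at least $1$. Given $F'\subseteq F$, a query $q$ and a grid point $v$, let $F'_v=\{f\in F':|f(q)-v|\le\varepsilon\}$. Call $v$ \emph{full} if $\dim_\varepsilon(F'_v)=\dim_\varepsilon(F')$.

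If $F'\ne\emptyset$, any two full points are within $2\varepsilon$ of each other. Otherwise they are $s\pm x$ with $x\ge2\varepsilon$. Put $(q,s,x-\varepsilon)$ at a new root, above deepest trees for the two subclasses. Since $x-\varepsilon\ge\varepsilon$ and $x+\varepsilon\le3(x-\varepsilon)$, the class $F'$ shatters this deeper tree, a contradiction.

Each predictor is specified by a list of at most $d$ pairs (round, grid point), and starts with $F'=F$. In a listed round it outputs the listed point $v$ and replaces $F'$ by $F'_v$. In other rounds it outputs the smallest full point, or $0$ if there is none. There are at most $(1+T(L/2+2))^d\le(2L)^{2d}$ lists.

Given $f$ and the queries, build a list round by round. Let $v$ be a grid point nearest to $f(q_t)$, and list $(t,v)$ if $v$ is not full. Then $f$ stays in $F'$, and each listed round lowers $\dim_\varepsilon(F')$, so at most $d$ rounds are listed. The error is at most $\varepsilon$ in listed rounds and at most $3\varepsilon$ in the others.
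\end{proof}

\section{Algorithm \LM}

Let $L=KT$ in the bandit model and $L=T$ otherwise, and let $\ell=\lfloor\log_2T\rfloor+1$. In this section $\tO$ hides only absolute constants and powers of $\log L$.

\subsection{The Algorithm and Its Guarantee}

Each resource has its own dual player, so we drop the index $i$ for now. In round $t$ the dual player receives $z_t$, a \emph{reported} cost vector $\hat c_t\in[0,L]^A$, and the learner's spending $u_t\in[0,1]$. It outputs a price $\lambda_t\in[0,1]$. We set $\lambda_0=0$, $y_t=u_t-b_t$ and $Y_\tau=\sum_{t\le\tau}y_t$.

\paragraph{Traders.} A trader is a path $P$ with $P_0=0$, where $P_t$ is the amount of resource it has sold short. Its revenue is $\rev_\tau(P)=\sum_{t\le\tau}\lambda_t\Delta P_t$. Traders come in groups, and group $g$ has $N_g$ traders with positions in $[0,H_g]$. The set $G$ of groups has size $O(\log L)$ and consists of the following.
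\begin{itemize}
\item \emph{Imitators}, one group for each power of two $D\in[1,2T]$. Let $d=d_F(L/D)$ and $\varepsilon=(d+1)D/L$. By \eqref{eq:dimfacts}, Lemma~\ref{lem:cover} applies. Give each predictor the query $(z_t,\hat c_t/\|\hat c_t\|_\infty)$, with $0/0=0$, and multiply its output by $\|\hat c_t\|_\infty$ to get a predicted cost $\tilde c_t$. The corresponding trader holds
\[
P_t=\clip_{[0,D]}(P_{t-1}+\tilde c_t-b_t).
\]
Here $H_g=D$ and $N_g\le(2L)^{2d}$.
\item \emph{Contrarians}, one group for each power of two $R\in[1,2L^2]$. Let $\lambda^{(l)}_t=\lambda_{2^l\lfloor t/2^l\rfloor}$ be the price sampled every $2^l$ rounds. The group has a single trader, who holds
\[
\textstyle P_t=2R\sum_{l=0}^{\ell-1}\lambda^{(l)}_t.
\]
Here $H_g=2R\ell$ and $N_g=1$.
\end{itemize}

\paragraph{Prices.} Put $\kappa_g=H_g\sqrt{1+\ln N_g}$ and $\beta_g=\kappa_g/H_g^2$. For $\lambda\in[0,1]$ define
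\begin{align*}
\psi_{g,t}(\lambda)&=\frac1{\beta_g}\ln\Big(\frac1{N_g}\sum_{P\in g}\exp\Big(\beta_g\sum_{s\le t}(\lambda_s-\lambda)\Delta P_s\Big)\Big)-\kappa_g\lambda^2,\\
\Psi_t(\lambda)&=\sum_{s\le t}(\lambda-\lambda_s)y_s+\sum_{g\in G}\phi_g(\psi_{g,t}(\lambda)),
\qquad\text{where }\phi_g(x)=9\kappa_g\ln\Big(1+\frac{e^{x/(9\kappa_g)}}{9\kappa_g}\Big).
\end{align*}
The price $\lambda_t$ \emph{clears} round $t$ if it maximizes $\Psi_t$ over $[0,1]$. This is a fixed-point condition, because $\Psi_t$ itself depends on $\lambda_t$. We show below that clearing prices exist.

\paragraph{The primal player.} Outside the allocation model we use an unconstrained learner $\alg_P$ for the same feedback model. We view it as a map from its past actions and observations to a distribution $p_t$. We assume that its expected regret against each fixed $f\in F$ is at most $\cR$, for any adaptive adversary with rewards in $[0,1]$.

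\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \LM}

\smallskip
Once some resource has less than one unit left, play $\perp$ forever. Until then, in round $t$:

\smallskip
\emph{Allocation.} Play $x_t\in\arg\max_{x\in\Delta(A)}\{r_t(x)-2\alpha\sum_i\lambda^i_tc^i_t(x)\}$, where each $\lambda^i_t$ clears for $\hat c^i_t=c^i_t$ and $u^i_t=c^i_t(x_t)$.

\smallskip
\emph{Full information and bandit.}
\begin{enumerate}
\item Get $p_t$ from $\alg_P$ and play $a_t\sim p_t$.
\item With full information, set $\hat c^i_t=c^i_t$ and $\theta_t=0$. With bandit feedback, set $\eta=1/\sqrt{KT}$,
\[
\hat c^i_t(a)=\frac{c^i_t(a)\,\mathbf 1[a=a_t]}{p_t(a)+\eta},\qquad\theta_t(a)=\frac{\eta}{p_t(a)+\eta}.
\]
\item Give $\alg_P$ feedback on $r_t-2\alpha\sum_i(\lambda^i_{t-1}c^i_t-2\theta_t)$, rescaled from $[-2\alpha m,5\alpha m]$ to $[0,1]$.
\item For each $i$, compute a clearing price $\lambda^i_t$ for $\hat c^i_t$ and $u^i_t=c^i_t(a_t)$.
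\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:upper}
\LM{} is well defined and never exceeds a budget. For all $D\in[1,T]$ and $W\ge0$, and every $f\in F$ that is $(D,W)$-pacing with probability one,
\[
\EE[\reg(f)]\le\alpha m\cdot
\begin{cases}
\tO(\Gamma_T(D)+W)&\text{in allocation,}\\
7\cR+\tO(\sqrt T+\Gamma_T(D)+W)&\text{with full information,}\\
7\cR+\tO(\sqrt{KT}+\Gamma_{KT}(D)+W)&\text{with bandit feedback.}
\end{cases}
\]
In allocation the algorithm is deterministic and the bound holds on every sequence.
\end{theorem}

\noindent\textbf{Remark.} The theorem concerns regret and not running time. The algorithm is not efficient for a general class. For a finite class, the experts themselves can serve as the predictors.

\subsection{Analysis of the Dual Player}

The first lemma bounds the regret of the dual player plus the revenue of the traders.

\begin{lemma}\label{lem:market}
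(a) There is a continuous function $h_t$, not depending on $u_t$, such that $\lambda_t$ clears round $t$ if and only if
\[
\lambda_t=\clip_{[0,1]}\big(\lambda_t+u_t-b_t+h_t(\lambda_t)\big).
\]
In particular, a clearing price exists for every $u_t$.

(b) If $\lambda_1,\dots,\lambda_\tau$ clear, then for traders $P$ and $P'$ in distinct groups $g$ and $g'$,
\[
Y_\tau^+-\sum_{t\le\tau}\lambda_ty_t+\rev_\tau(P)+\rev_\tau(P')\le O(\log L)\,(\kappa_g+\kappa_{g'}).
\]
\end{lemma}

\begin{proof}
We first show that $\Psi_t$ is concave when $\lambda_1,\dots,\lambda_t$ and the positions are held fixed. Drop the index $g$, and draw a trader $P$ with probability proportional to its term in $\psi_t(\lambda)$. Then
\[
|\psi_t'(\lambda)|=|\EE[P_t]+2\kappa\lambda|\le3\kappa,\qquad
\psi_t''(\lambda)=\beta\operatorname{Var}(P_t)-2\kappa\le\beta H^2-2\kappa=-\kappa.
\]
Also $\phi'\in(0,1)$ and $\phi''=\phi'(1-\phi')/(9\kappa)$. Therefore
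\[
(\phi\circ\psi_t)''=\phi''\cdot(\psi_t')^2+\phi'\cdot\psi_t''\le\phi'\cdot(\kappa-\kappa)=0.
\]

So $\lambda_t$ clears exactly when it meets the first-order condition $\lambda_t=\clip_{[0,1]}(\lambda_t+\Psi_t'(\lambda_t))$. Positions depend continuously on $\lambda_t$ and not on $u_t$. Hence $\Psi_t'(\lambda_t)=y_t+h_t(\lambda_t)$ with $h_t$ as claimed. The intermediate value theorem gives a solution, which proves (a).

For (b), the terms with $s=t$ vanish at $\lambda=\lambda_t$. Thus
\[
\max\Psi_t=\Psi_t(\lambda_t)=\Psi_{t-1}(\lambda_t)\le\max\Psi_{t-1}.
\]
Since $\psi_{g,0}\le0$ and $\phi_g(0)\le1$, we get $\max\Psi_\tau\le|G|$. For every $\lambda\in[0,1]$ and $P\in g$,
\[
\psi_{g,\tau}(\lambda)\ge\rev_\tau(P)-\lambda P_\tau-\frac{\ln N_g}{\beta_g}-\kappa_g\ge\rev_\tau(P)-3\kappa_g.
\]
Moreover $\phi_g(x)\ge\max\{0,\,x-9\kappa_g\ln(9\kappa_g)\}$. Evaluate $\Psi_\tau$ at $\lambda=\mathbf 1[Y_\tau>0]$. Use the second lower bound on $\phi$ for the two chosen groups and the first for all others. The claim follows because each $\kappa_g$ lies between $1$ and a polynomial in $L$.
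\end{proof}

The next lemma passes from traders to experts and is the core of the proof.

\begin{lemma}\label{lem:price}
Suppose that $\lambda_1,\dots,\lambda_\tau$ clear. Let $f\in F$ be such that $(\hat c_t(f))_{t\le\tau}$ is $(D,W)$-pacing, where $1\le D\le T$. Put
\[
\textstyle w_t=\hat c_t(f)-u_t,\qquad\nu=\frac1L\sum_{t\le\tau}\|\hat c_t\|_\infty,\qquad\Lambda=(1+\sqrt\nu)\,\Gamma_L(D)+W.
\]
Then
\begin{align}
\textstyle\sum_{t\le\tau}\lambda_tw_t+Y_\tau^+&\le O(\log^2L)\cdot\Lambda,\label{eq:now}\\
\textstyle\sum_{t\le\tau}\lambda_{t-1}w_t+Y_\tau^+&\le\textstyle O(\log^2L)\cdot\Big(\Lambda+\sqrt{\sum_{t\le\tau}w_t^2}\Big).\label{eq:late}
\end{align}
\end{lemma}

\begin{proof}
All sums and variations run up to time $\tau$. Round $D$ up to a power of two, which at most doubles $\Gamma_L(D)$. Let $d$ and $\varepsilon$ be the parameters of the corresponding imitators.

\emph{Step 1: compare $f$ with an imitator.} Write $\hat c_t(f)=\bar c_t+\Delta M_t$, where $(\bar c_t)$ is $D$-pacing and $\var2M\le W$. Define the backlog by $Q_0=0$ and $Q_t=(Q_{t-1}+\bar c_t-b_t)^+$. It is the largest overspending on a possibly empty interval ending at $t$. So $Q_t\le D$, and
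\[
Q_t=\clip_{[0,D]}(Q_{t-1}+\bar c_t-b_t).
\]
By Lemma~\ref{lem:cover}, some imitator $P$ has errors $\delta_t=\hat c_t(f)-\tilde c_t$ that satisfy
\[
\textstyle\sum_t|\delta_t|\le3\varepsilon\nu L=3\nu(d+1)D.
\]
Let $e=Q-P$ and $U=e+M$. Since $\bar c_t-b_t\le\Delta Q_t$ and prices are nonnegative,
\begin{equation}\label{eq:split}
\textstyle\sum_t\lambda_t(\hat c_t(f)-b_t)\le\rev_\tau(P)+\sum_t\lambda_t\Delta U_t.
\end{equation}

\emph{Step 2: the remainder has small $2$-variation.} Clipping is monotone and $1$-Lipschitz, so there are $\rho_t\in[0,1]$ with
\[
e_t=\rho_t\,(e_{t-1}-\Delta M_t+\delta_t).
\]
With these $\rho_t$ fixed, define a linear map on paths by $(\mathcal SV)_0=0$ and $(\mathcal SV)_t=\rho_t((\mathcal SV)_{t-1}+\Delta V_t)$. We claim that $\var p{\mathcal SV}\le2\var pV$ for $p\ge1$.

To see this, mark time $0$, and mark each $t\ge1$ independently with probability $1-\rho_t$. Let $\pi(t)$ be the last marked time up to $t$. Then $(\mathcal SV)_t=\EE[V_t-V_{\pi(t)}]$, since both sides obey the same recursion. The map $\pi$ is nondecreasing, so $\var p{V\circ\pi}\le\var pV$. The claim follows from the triangle inequality.

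By linearity, $e=e'+e''$ with $\var2{e'}\le2W$ and $\var1{e''}\le2\sum_t|\delta_t|$. Let $x=x'+x''$ be the increments of these three paths over an interval. We have $|x|\le2D$, and either $|x|\le2|x'|$ or $|x|\le2|x''|$. Hence $x^2\le4x'^2+4D|x''|$. Summing over disjoint intervals gives
\[
\var2e^2\le16W^2+24\nu(d+1)D^2,\qquad\text{and so}\qquad\var2U\le5\Lambda.
\]

\emph{Step 3: such a remainder profits only if the price oscillates.} Let
\[
\textstyle Z_l=\sum_t(\Delta\lambda^{(l)}_t)^2,\qquad Z=\sum_{l<\ell}Z_l.
\]
Since $2^\ell>T$ and $\lambda_0=0$, we have $\lambda_t=\sum_{l<\ell}(\lambda^{(l)}_t-\lambda^{(l+1)}_t)$. On the block $\{t:\lfloor t/2^l\rfloor=k\}$, the $l$th summand is $0$ if $k$ is even and $\lambda_{k2^l}-\lambda_{(k-1)2^l}$ if $k$ is odd. Apply Cauchy--Schwarz over the blocks and then over $l$:
\begin{equation}\label{eq:young}
\textstyle\sum_t\lambda_t\Delta U_t\le\sum_{l<\ell}\sqrt{Z_l}\,\var2U\le5\Lambda\sqrt{\ell Z}.
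\end{equation}
Similarly,
\begin{equation}\label{eq:lag}
\textstyle\sum_t(\lambda_{t-1}-\lambda_t)w_t\le\sqrt{Z_0\sum_tw_t^2}.
\end{equation}

\emph{Step 4: a contrarian collects the oscillation.} Let $X=5\Lambda$ when proving \eqref{eq:now}, and $X=5\Lambda+(\sum_tw_t^2)^{1/2}$ when proving \eqref{eq:late}. In both cases $X\ge1$. By \eqref{eq:split}, \eqref{eq:young} and \eqref{eq:lag}, the left side of the claim is at most
\begin{equation}\label{eq:total}
\textstyle Y_\tau^+-\sum_t\lambda_ty_t+\rev_\tau(P)+X\sqrt{\ell Z}.
\end{equation}
The left side is also at most $TL+T\le2L^2$, so we may assume $X\le L^2$. Let $P'$ be the contrarian with $X\le R<2X$. The path $\lambda^{(l)}$ moves only at times when it equals $\lambda_t$. Therefore
\[
\textstyle\rev_\tau(P')=2R\sum_{l<\ell}\sum_t\lambda^{(l)}_t\Delta\lambda^{(l)}_t=R\sum_{l<\ell}\big(Z_l+(\lambda^{(l)}_\tau)^2\big)\ge RZ.
\]
It follows that $X\sqrt{\ell Z}\le R(Z+\ell)\le\rev_\tau(P')+R\ell$. Now apply Lemma~\ref{lem:market}(b) to \eqref{eq:total}. The two groups have $\kappa_g=O(\Gamma_L(D)\sqrt{\log L})$ and $\kappa_{g'}=2R\ell$. So \eqref{eq:total} is $O(X\log^2L)$.
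\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Stopping.} Costs are at most $1$, so no budget is exceeded. Let $\tau$ be the last round before the algorithm stops. If $\tau<T$, some resource $i$ has $\sum_{t\le\tau}u^i_t>B^i-1$, which means $\sum_{t>\tau}b^i_t<Y^i_\tau+1$. By \eqref{eq:alpha} and the pacing of $f$,
\[
\textstyle\sum_{t>\tau}r_t(f)\le\alpha\sum_{t>\tau}(c^i_t(f)+b^i_t)\le\alpha\big(2\sum_{t>\tau}b^i_t+D+W\big).
\]
Let $v_t$ denote the learner's reward in round $t$. Whether or not $\tau<T$,
\begin{equation}\label{eq:stop}
\textstyle\reg(f)\le\sum_{t\le\tau}(r_t(f)-v_t)+2\alpha\sum_i(Y^i_\tau)^++\alpha(D+W+2).
\end{equation}

\paragraph{Allocation.} Let $\Pi$ be the Euclidean projection onto $\Delta(A)$. The map
\[
\textstyle x\mapsto\Pi\big(x+r_t-2\alpha\sum_i\lambda^ic^i_t\big),\qquad
\lambda^i\mapsto\clip_{[0,1]}\big(\lambda^i+c^i_t(x)-b^i_t+h^i_t(\lambda^i)\big)
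\]
is continuous on $\Delta(A)\times[0,1]^m$, so Brouwer's theorem gives a fixed point. At a fixed point, $x$ is a best response to the prices, and the prices clear by Lemma~\ref{lem:market}(a). The algorithm is therefore well defined.

Because $x_t$ is a best response, $r_t(f)-r_t(x_t)\le2\alpha\sum_i\lambda^i_t(c^i_t(f)-c^i_t(x_t))$. Sum over $t$ and apply \eqref{eq:now} with $\nu\le1$:
\begin{equation}\label{eq:alloc}
\textstyle\sum_{t\le\tau}(r_t(f)-r_t(x_t))+2\alpha\sum_i(Y^i_\tau)^+\le\alpha m\,\tO(\Gamma_T(D)+W).
\end{equation}
Together with \eqref{eq:stop}, this proves the first bound.

\paragraph{The primal guarantee.} In the other two models, imagine that $\alg_P$ receives constant rewards after round $\tau$. Its rewards are then chosen by an adaptive adversary, so
\begin{equation}\label{eq:primal}
\EE\sum_{t\le\tau}(r_t(f)-r_t(a_t))\le7\alpha m\cR+2\alpha\sum_i\EE\sum_{t\le\tau}\Big(\lambda^i_{t-1}(c^i_t(f)-c^i_t(a_t))-2\theta_t(f)+2\theta_t(a_t)\Big).
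\end{equation}

\paragraph{Full information.} Here $\theta_t=0$. Apply \eqref{eq:late} to each resource, with $\nu\le1$ and $|w_t|\le1$. Combining this with \eqref{eq:stop} and \eqref{eq:primal} proves the second bound.

\paragraph{Bandit feedback.} Fix a resource. Let $\EE_t$ denote expectation over $a_t$ alone, and let $J=\EE\sum_{t\le\tau}\theta_t(f)$. The event $t\le\tau$ is decided before $a_t$ is drawn. The definitions of $\hat c_t$ and $\theta_t$ give
\begin{gather*}
c_t(f)-\theta_t(f)\le\EE_t[\hat c_t(f)]\le c_t(f),\qquad\EE_t[\hat c_t(f)^2]\le\theta_t(f)/\eta,\\
\EE_t[\theta_t(a_t)]\le\eta K,\qquad\EE_t\|\hat c_t\|_\infty\le K.
\end{gather*}
So this resource contributes at most $2\alpha$ times
\begin{equation}\label{eq:contrib}
\textstyle\EE\big[\sum_{t\le\tau}\lambda_{t-1}w_t+Y_\tau^+\big]-J+2\eta KT
\end{equation}
to the bound obtained from \eqref{eq:stop} and \eqref{eq:primal}.

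Let $M'$ be the martingale with increments $\hat c_t(f)-\EE_t[\hat c_t(f)]$, stopped at $\tau$. Lowering the terms of a $(D,W)$-pacing sequence keeps it $(D,W)$-pacing. Hence $(\hat c_t(f))_{t\le\tau}$ is $(D,\,W+\var2{M'})$-pacing.

We bound $\var2{M'}$ by the Rademacher--Menshov argument. Every interval is a disjoint union of at most $2\ell$ of the dyadic blocks from Step~3. So $\var2{M'}^2$ is at most $2\ell$ times the sum of the squared increments of $M'$ over all dyadic blocks. There are $\ell$ block lengths, and martingale increments are orthogonal. Thus
\[
\textstyle\EE\var2{M'}^2\le2\ell^2\,\EE\sum_t(\Delta M'_t)^2\le2\ell^2J/\eta.
\]
Also $\EE[\nu]\le1$, and $\EE\sum_{t\le\tau}w_t^2\le J/\eta+T$ because $w_t^2\le\hat c_t(f)^2+1$. Apply \eqref{eq:late} on each sample path and use Jensen's inequality:
\begin{align*}
\textstyle\EE\big[\sum_{t\le\tau}\lambda_{t-1}w_t+Y_\tau^+\big]
&\le\tO\big(\Gamma_{KT}(D)+W+\sqrt T+\sqrt{J/\eta}\big)\\
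&\le J+\tO\big(\Gamma_{KT}(D)+W+\sqrt T+1/\eta\big).\tag{AM--GM}
\end{align*}
The term $J$ cancels in \eqref{eq:contrib}, and $1/\eta=\eta KT=\sqrt{KT}$. This proves the third bound.\qed

\section{Applications of Algorithm \LM}

\subsection{The Minimax Regret of Every Class}

The pacing term is necessary for each individual class.

\begin{theorem}\label{thm:lower}
Let $m=\alpha=1$ and $b_t=1/2$. For every class $F$, every $D\in[1,T]$ and every learner in any of the three models, there are a fixed input sequence and an expert $f\in F$ such that $f$ is $D$-pacing, spends exactly the budget, and
\[
\EE[\reg(f)]\ge\tfrac1{96}\,D\sqrt{d_F(T/D)}.
\]
\end{theorem}

The proof follows the outline in the introduction and is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:main}
Let $D\in[1,T]$, and suppose that $d=d_F(T/D)\ge1$. In allocation, $\reg^*(F,T,D)=\tilde\Theta(D\sqrt d)$. In the other two models,
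\[
\Omega\big(\cR_T(F)+D\sqrt d\big)\le\reg^*(F,T,D)\le O(\cR_T(F))+\chi\cdot\tO\big(\sqrt T+D\sqrt d\big),
\]
where $\chi=1$ with full information and $\chi=\sqrt K$ with bandit feedback.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with $W=0$ and a nearly minimax $\alg_P$. By \eqref{eq:dimfacts}, $\Gamma_{KT}(D)\le\sqrt K\,\Gamma_T(D)$. Theorem~\ref{thm:lower} gives the lower bound $\Omega(D\sqrt d)$. If every action always costs $1/2$, then the budget never binds, every expert is $0$-pacing, and \eqref{eq:alpha} holds for all rewards. So $\reg^*(F,T,D)\ge\cR_T(F)$.
\end{proof}

A fixed class with two distinct experts has $\cR_T(F)=\Omega(\sqrt T)$ in the last two models, which absorbs the $\sqrt T$ term. We do not know whether the factor $\chi$ on $D\sqrt d$ is ever needed, and we do not claim that the dependence on $m$ in Theorem~\ref{thm:upper} is optimal.

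\subsection{Best Fixed Distribution}

We use the following observation here and below. Experts on different paths of a tree with margins at least $\varepsilon$ answer some query at least $2\varepsilon$ apart. So $2^{\dim_\varepsilon(F)}$ is bounded by a packing number of $F$.

\begin{corollary}
Let $F=\Delta(A)$, with no contexts and $K\ge2$, and let $1\le D\le T/2$. Up to factors logarithmic in $K$ and $T$, the minimax regret with full information is
\[
\sqrt T+\min\{D\sqrt K,\;D^{2/3}T^{1/3}\}.
\]
In allocation it is the second term alone. With bandit feedback and $D\le T/K^{3/2}$, it is $\sqrt{KT}+D\sqrt K$.
\end{corollary}

\begin{proof}
We show that $d_F(n)=\tilde\Theta(\min\{K,n^{2/3}\})$ for $n\ge2$. By comparing volumes, at most $(1+1/\varepsilon)^K$ distributions are pairwise $2\varepsilon$ apart in $\ell_1$. So $d_F(n)\le K\log_2(1+n)$.

Next, take a shattered tree of depth $d$ with margins at least $\varepsilon$, and a uniformly random path with cost vectors $c_1,\dots,c_d$. Since $\EE[\sigma_js_j]=0$, the subgaussian maximal inequality gives
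\[
\textstyle d\varepsilon\le\EE\sum_j\sigma_j(\langle c_j,f_\sigma\rangle-s_j)\le\EE\max_a\sum_j\sigma_jc_j(a)\le\sqrt{2d\ln K}.
\]
Taking $\varepsilon=d/n$ yields $d_F(n)\le(2n^2\ln K)^{1/3}$.

For the lower bound, let $k$ be the largest power of two with $k\le\min\{K/2,(n/2)^{2/3}\}$, and let $H$ be a $k\times k$ Hadamard matrix. Name $2k$ of the actions $(a,\pm)$ for $a\le k$. The $j$th query gives $(a,\pm)$ the cost $(1\pm H_{ja})/2$. For a sign vector $\sigma$, the vector $v=k^{-3/2}H^\top\sigma$ satisfies $\|v\|_1\le\sqrt k\,\|v\|_2=1$ and $Hv=\sigma/\sqrt k$. So some distribution on these actions has $f(a,+)-f(a,-)=v_a$ for all $a$. It answers the $j$th query with $1/2+\sigma_j/(2\sqrt k)$. Since $1/(2\sqrt k)\ge k/n$, we get $d_F(n)\ge k$.

The unconstrained regret is $\tilde\Theta(\sqrt T)$ with full information, and $\tilde\Theta(\sqrt{KT})$ with bandit feedback when $K\le T$ \citep{ACFS02}. Now apply Corollary~\ref{cor:main}. For the bandit upper bound, use Theorem~\ref{thm:upper} directly with $d_F(KT/D)=\tO(K)$.
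\end{proof}

\subsection{Finite, Littlestone and Lipschitz Classes}

\paragraph{Finite classes.} Here $d_F(n)\le\log_2|F|$. With EXP4 \citep{ACFS02} as the primal learner, Theorem~\ref{thm:upper} gives bandit regret
\[
\alpha m\cdot\tO\big((\sqrt{KT}+D)\sqrt{\log(2|F|)}+W\big).
\]
For $W=0$ this is a bandit counterpart of the bound of \citet{BLMSX26}. For $D=1$ and $W=2\sqrt E$ it is, by Section~\ref{sec:benchmark}, the expected regret bound of \citet{BLMSX25} up to logarithmic factors.

\paragraph{Binary classes.} Suppose that there are two actions and the experts are deterministic. A query can only split the experts by their action on one context, and the costs $(1,0)$ do so with margin $1/2$. Hence $d_F(n)=\min\{\mathrm{Ldim}(F),\lfloor n/2\rfloor\}$. In allocation, every class of infinite Littlestone dimension therefore has regret $\tilde\Theta(\sqrt{DT})$ for $D\le T/2$, the same as the class of all strategies.

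\paragraph{Lipschitz policies.} Suppose that there are two actions and $\mathcal Z=[0,1]^k$ for a fixed $k$. Let $F$ contain all experts whose probability of the first action is $1$-Lipschitz. There are $\Omega(\varepsilon^{-k})$ contexts that are pairwise $2\varepsilon$ apart, and any values $1/2\pm\varepsilon$ on them extend to such an expert. The logarithm of the sup-norm packing number is $O(\varepsilon^{-k})$ \citep{KT59}. So $\dim_\varepsilon(F)=\Theta(\varepsilon^{-k})$ for $\varepsilon\le1/2$, and $d_F(n)=\Theta(n^{k/(k+1)})$ for $n\ge2$.

\subsection{Indivisible Allocations}

\begin{theorem}\label{thm:round}
Suppose that in the allocation model the learner must pick a single action in each round, and that the input sequence is fixed in advance. There is a randomized learner that never exceeds a budget and whose expected regret obeys the allocation bound of Theorem~\ref{thm:upper} with an additional $O(\alpha m^{3/2}\log(mT))$.
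\end{theorem}

The proof is in Appendix~\ref{app:round}. Theorem~\ref{thm:lower} uses a fixed sequence, so the rate $\tilde\Theta(D\sqrt{d_F(T/D)})$ is also tight in this setting.

\appendix

\section{Complete Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $d=d_F(T/D)$, and assume $d\ge1$. Put $\varepsilon=dD/T$ and fix a shattered tree of depth $d$ with margins at least $\varepsilon$. Since $d\le T/2$, the integer $n_0=\lfloor T/(2d)\rfloor$ satisfies $D/4\le n_0\varepsilon\le D/2$. Draw $\sigma\in\{\pm1\}^d$ uniformly at random.

\paragraph{Costs.} There are $d$ phases, each with two halves of $n_0$ rounds. Phase $j$ uses the $j$th label $((z,c),s,\gamma)$ on the path of $\sigma$. The context is $z$ throughout the phase, and
\[
c_t(a)=\frac12\pm\frac{\varepsilon}{3\gamma}\,(c(a)-s)\in[0,1],
\]
with the plus sign in the first half and the minus sign in the second. In the rounds left over, every action costs $1/2$.

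Let $X_j$ be the amount by which $f_\sigma$ overspends in the first half of phase $j$. It underspends by the same amount in the second half. By the shattering condition,
\begin{equation}\label{eq:burst}
D/12\le n_0\varepsilon/3\le\sigma_jX_j\le n_0\varepsilon\le D/2.
\end{equation}
So the cumulative spending of $f_\sigma$ stays within $D/2$ of the plan. Hence $f_\sigma$ is $D$-pacing, and it spends exactly $T/2$.

\paragraph{Rewards.} Let $k=\lceil\sqrt{2d}\,\rceil\le2\sqrt d$ and $\mu_0=1/2$. Set $\mu_j=\mu_{j-1}-\sigma_j/(2k)$ if $0<\mu_{j-1}<1$, and $\mu_j=\mu_{j-1}$ otherwise. Let $\mu(t)$ be $\mu_{j-1}$ in the first half of phase $j$, $\mu_j$ in its second half, and $\mu_d$ in the leftover rounds. The rewards are $r_t=\mu(t)\,c_t$, so \eqref{eq:alpha} holds with $\alpha=1$.

\paragraph{The learner.} Consider the filtration that contains the learner's randomness and reveals $\sigma_j$ when the second half of phase $j$ begins. Her spending $u_t$ is adapted to it, and $\mu(t)$ is a nonnegative martingale. Her expected reward is therefore
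\[
\textstyle\EE\sum_t\mu(t)u_t=\EE\big[\mu(T)\sum_tu_t\big]\le\EE[\mu(T)]\cdot T/2=T/4.
\]

\paragraph{The expert.} The reward of $f_\sigma$ is
\[
\textstyle\frac12\sum_t\mu(t)+\sum_j(\mu_{j-1}-\mu_j)X_j.
\]
The first term has mean $T/4$. By \eqref{eq:burst}, each summand of the second is at least $D/(24k)$ until the walk is absorbed, and zero afterwards. By Kolmogorov's inequality, the walk is absorbed with probability at most $d/k^2\le1/2$. So the expected regret is at least
\[
\frac12\cdot d\cdot\frac D{24k}\ge\frac{D\sqrt d}{96}.
\]
Some fixed $\sigma$ attains this average.\qed

\medskip
\noindent\textbf{Remark.} Some logarithmic factor in Corollary~\ref{cor:main} is unavoidable. Take infinitely many contexts, and for each context $z$ an expert that plays action $1$ on $z$ and action $2$ elsewhere. Then $d_F\le1$. Identify $2^d$ of the contexts with sign vectors. In each half of phase $j$, show each such context $z$ for $\lfloor D\rfloor$ rounds, with $c_t(1)=(1\pm z_j)/2$ and $c_t(2)=1/2$. The expert of context $\sigma$ has $\sigma_jX_j=\lfloor D\rfloor/2$, so the proof above applies whenever $2d\,2^dD\le T$. This class therefore has regret $\Omega(D\sqrt{\log(T/D)})$ for $T\ge4D$.

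\section{Proof of Theorem~\ref{thm:round}}\label{app:round}

We use the following theorem of \citet{ALS21}. There is a randomized online algorithm that, given $\delta>0$ and any fixed sequence $v_1,\dots,v_T\in\RR^n$ with $\|v_t\|_2\le1$, chooses signs $\sigma_t$ such that, with probability at least $1-\delta$,
\[
\textstyle\max_\tau\big\|\sum_{t\le\tau}\sigma_tv_t\big\|_\infty=O(\log(nT/\delta)).
\]
We combine it with the bit-by-bit rounding of \citet{LSV86}. Run $\ell$ independent copies, with $n=m+1$ and $\delta=T^{-2}$.

Simulate the fractional algorithm for all $T$ rounds, ignoring its stopping rule. This gives a fixed sequence $(x_t)$ for which \eqref{eq:alloc} holds at every $\tau$. Let $o_t(a)\in[0,1]^{m+1}$ list the reward and costs of action $a$. We round $x_t$ as follows.
\begin{enumerate}
\item By Carath\'eodory's theorem, replace $x_t$ by a distribution on at most $m+2$ actions with the same mean of $o_t$.
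\item Round the masses down to multiples of $2^{-\ell}$, and put the remaining mass on one of these actions. This changes each coordinate of the mean by at most $(m+2)/T$.
\item For $l=\ell,\dots,1$, consider the actions whose mass is an odd multiple of $2^{-l}$. Their number is even, so split them into halves $A^+$ and $A^-$. Give copy $l$ the vector
\[
\textstyle(m+2)^{-3/2}\big(\sum_{a\in A^+}o_t(a)-\sum_{a\in A^-}o_t(a)\big),
\]
which has norm at most $1$. If the copy returns $\sigma$, add $\sigma2^{-l}$ to each mass in $A^+$ and subtract it from each mass in $A^-$.
\end{enumerate}
After level $l$, the masses are nonnegative multiples of $2^{-(l-1)}$ that sum to one. So a single action remains at the end. We play it, and we apply the stopping rule to our actual spending.

The input of copy $l$ depends only on the fixed sequence and on the copies above $l$. Conditioned on their randomness, it is a fixed sequence, so the cited theorem applies. With probability at least $1-\ell/T^2$, the cumulative rounding error in every coordinate and at every time is therefore at most
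\[
\textstyle\xi=m+2+\sum_l2^{-l}(m+2)^{3/2}\,O(\log(mT))=O(m^{3/2}\log(mT)).
\]
On this event, the actual cumulative reward and overspending in \eqref{eq:stop} are within $\xi$ of the fractional ones in \eqref{eq:alloc}. Only the resource that causes the stop is used in deriving \eqref{eq:stop}, so the regret bound grows by at most $(2\alpha+1)\xi$. The complementary event adds at most $T\cdot\ell/T^2=O(1)$ to the expectation.\qed

\end{document}
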